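# Optimal Dimension-Free Competitive Ratios for Smoothed Online Learning without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, He, Jiang, and Lu (2026) show that following the minimizer is $(1+4/\lambda)$-competitive for possibly nonconvex hitting costs with $\lambda$-quadratic growth, and ask whether this can be improved. We determine how far it can. For randomized algorithms, we find the exact optimal dimension-free ratio for every $\lambda>0$. It is $(1+o(1))/\lambda$ as $\lambda\to0$ and $1+(3\sqrt3/2+o(1))/\lambda$ as $\lambda\to\infty$. For deterministic algorithms, the optimal ratio is $(c_\star+o(1))/\lambda$ as $\lambda\to0$, where $c_\star\in[1.394,1.395]$ is the survival threshold of an explicit recursion. A tuned greedy algorithm beats $1+4/\lambda$ for every $\lambda$, but for large $\lambda$ the best deterministic improvement is only $\Theta(\lambda^{-3})$. For $\alpha$-polyhedral costs, we improve the known ratio $2/\alpha$, as $\alpha\to0$, to $(c_\star+o(1))/\alpha$ deterministically and to the optimal $(1+o(1))/\alpha$ with randomization.

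## 1. Introduction

In smoothed online learning with lookahead, a learner starts at $x_0\in\mathcal X\subseteq\mathbb R^d$. In round $t$ it sees a hitting cost $f_t\ge0$, chooses $x_t\in\mathcal X$, and pays $f_t(x_t)+m(x_t,x_{t-1})$, where $m$ is the switching cost. It is *$C$-competitive* if
$$\mathbb E\sum_{t=1}^T\big(f_t(x_t)+m(x_t,x_{t-1})\big)\le C\sum_{t=1}^T\big(f_t(u_t)+m(u_t,u_{t-1})\big)$$
for every input fixed in advance and every comparator sequence with $u_0=x_0$.

Ratios independent of $d$ are possible without convexity when $f_t$ grows away from its minimizer $v_t$. There are two standard settings:

- *$\lambda$-quadratic growth:* $f_t(x)-f_t(v_t)\ge\frac\lambda2\|x-v_t\|^2$, with $m(x,x')=\frac12\|x-x'\|^2$.
- *$\alpha$-polyhedral costs:* $f_t(x)-f_t(v_t)\ge\alpha\|x-v_t\|$, with $m(x,x')=\|x-x'\|$.

For quadratic growth, let $R_{\rm det}(\lambda)$ and $R_{\rm rand}(\lambda)$ be the infima of the ratios that deterministic and randomized algorithms can guarantee in all dimensions and on all domains.

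**Motivation.** The *naive* algorithm $x_t=v_t$ has ratios $1+4/\lambda$ and $\max(1,2/\alpha)$ in these settings (Zhang et al., 2021, 2026). To our knowledge, these are the best dimension-free bounds known for nonconvex costs. Zhang et al. (2026) prove that the second is optimal among deterministic algorithms when $\alpha\ge1$. They leave open the case $\alpha<1$, and whether the first bound can be improved at all. Our results address both questions.

**Randomized Algorithms.** We determine $R_{\rm rand}(\lambda)$ for every $\lambda$ (Theorems 1 and 2). The algorithm alternates between the minimizer and samples from a regularized distribution. The lower bound hides the comparator in a tree of decoys, so that these are essentially the only two moves available.

**Deterministic Algorithms.** We prove that $\lambda R_{\rm det}(\lambda)\to c_\star\approx1.39$ as $\lambda\to0$ (Theorem 3). We also show that the naive algorithm is suboptimal for every $\lambda$, although it is within $16/\lambda^3$ of optimal (Theorem 4).

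**Polyhedral Functions.** An embedding transfers our upper bounds to polyhedral costs. The optimal coefficient of $1/\alpha$ is exactly $1$ for randomized algorithms, and lies in $[1.17,1.395]$ for deterministic ones (Theorem 5).

**Organization.** Section 2 discusses earlier work. Sections 3–5 state the results, Section 6 proves them, and Section 7 concludes. Supporting lemmas are proved in the appendices.

## 2. Related Work

### 2.1 Smoothed Online Learning

Chen et al. (2018) obtained a dimension-free ratio for convex polyhedral costs. Christianson et al. (2022) report an $O(\alpha^{-1/2})$ bound for that class, due to Y. Lin. Goel et al. (2019) introduced Regularized Online Balanced Descent (R-OBD) and proved it optimal for strongly convex costs. He et al. (2026) found the exact ratio for *convex* costs with quadratic growth, and our Theorems 1 and 2 are its nonconvex counterpart. We borrow the quadratic potential of these papers. Like He et al., we read a lower bound off the equality cases of the upper bound.

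For nonconvex costs, Lin et al. (2020) analyzed the naive algorithm. Their randomized algorithm for longer prediction windows returns to the minimizer periodically, with a random offset. Algorithm 1 uses the same device without predictions. Rutten et al. (2023) study nonconvex polyhedral costs with untrusted advice.

**Table 1.** Dimension-free ratios under $\lambda$-quadratic growth.

| Result | Convex costs | $\lambda\to0$ | $\lambda\to\infty$ |
|---|---|---|---|
| Naive (Lin et al., 2020) | No | $1+6/\lambda$ | $4$ |
| Naive (Zhang et al., 2021, 2026) | No | $1+4/\lambda$ | $1+4/\lambda$ |
| Optimal (He et al., 2026) | Yes | $(1+o(1))/\sqrt\lambda$ | $1+(\frac{3\sqrt3}2+o(1))/\lambda$ |
| Optimal randomized (Theorems 1, 2) | No | $(1+o(1))/\lambda$ | $1+(\frac{3\sqrt3}2+o(1))/\lambda$ |
| Optimal deterministic (Theorems 3, 4) | No | $(c_\star+o(1))/\lambda$ | $1+4/\lambda-\Theta(\lambda^{-3})$ |

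### 2.2 Metrical Task Systems

Repeatedly forbidding the learner's position among many equidistant points is a classical lower-bound idea (Borodin et al., 1992). Our constructions add a geometry for the minimizers that makes the constants sharp. Algorithm 2 regularizes a discounted work function. Work functions are standard in this literature and in convex body chasing (Sellke, 2020). Our analysis of that algorithm follows the be-the-leader argument of Kalai and Vempala (2005).

## 3. Randomized Algorithms

Throughout, $\mathcal X$ is closed and each $f_t:\mathcal X\to[0,\infty)$ is lower semicontinuous. Neither needs to be convex. As with the naive algorithm, the learner may solve nonconvex problems, and we make no claim about running time.

For quadratic growth, put $g_t=2(f_t-f_t(v_t))$. Then $g_t(v_t)=0$ and $g_t(x)\ge\lambda\|x-v_t\|^2$. We work with
$$\operatorname{cost}(x)=\sum_{t=1}^T\big(g_t(x_t)+\|x_t-x_{t-1}\|^2\big).\tag{1}$$
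A ratio $C\ge1$ for (1) holds for the original costs too, because both sides pay the discarded nonnegative constants.

Our algorithms compute a distribution $\mu_t$ on $\mathcal X$ in each round. We write
$$z_t=\mathbb E_{\mu_t}u,\qquad \rho_t^2=\mathbb E_{\mu_t}\|u-z_t\|^2,\qquad y_t=v_t-z_t,\qquad G_t=\mathbb E_{\mu_t}g_t(u),$$
with $z_0=v_0=x_0$ and $\rho_0=0$. Quadratic growth gives
$$G_t\ge\lambda(\rho_t^2+\|y_t\|^2).\tag{2}$$

### 3.1 The Upper Bound

For $q\in[0,1]$, let $s=0$ if $q\le1/2$ and $s=2-1/q$ otherwise. For $C>h>1$, define
$$A_1=2(1-q)+\frac{h^2}{C-h},\qquad A_2=2q+\frac{q^2}{h-1}+(h-1)s^2+\frac{(q+(h-1)s)^2}{C-h}.$$

**Definition 1.** The triple $(C,h,q)$ is *admissible* if
$$(C-1+q)\lambda\ge\max\{A_1,A_2\}.\tag{3}$$
Let $C_\star(\lambda)$ be the infimum of $C$ over admissible triples.

Given such a triple, set
$$B=\frac{Ch}{C-h},\qquad \kappa=\frac{q+(h-1)s}{h}\in[0,1].$$

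**Algorithm 1.** Set $a_0=x_0$ and draw $\xi$ uniformly from $[0,1]$. In round $t$:

1. Among distributions on $\mathcal X$ with finite second moment, let $\mu_t$ minimize
$$\mathbb E_\mu\big[Cg_t(u)+h\|u-a_{t-1}\|^2-B\|u-v_t\|^2\big]+B(1-\kappa)\|\mathbb E_\mu u-v_t\|^2.\tag{4}$$
2. Set $a_t=z_t+\kappa y_t$ and $b_t=\lfloor tq+\xi\rfloor-\lfloor(t-1)q+\xi\rfloor$.
3. If $b_t=1$, play $v_t$. Otherwise play an independent sample from $\mu_t$.

Thus the minimizer is played in a fraction $q$ of the rounds, spread as evenly as possible.

**Theorem 1.** *For every admissible $(C,h,q)$, Algorithm 1 is $C$-competitive under $\lambda$-quadratic growth.*

**Remark:** The triple $C=1+4/\lambda$, $h=2C/(C+1)$, $q=1$ is admissible and recovers the naive guarantee. At $\lambda=1$, where that guarantee is $5$, the triple $(2.65,\,1.26,\,1/2)$ is also admissible.

### 3.2 The Lower Bound

**Theorem 2.** *For every $\lambda>0$, we have $R_{\rm rand}(\lambda)=C_\star(\lambda)$. The lower bound holds with $\mathcal X=\mathbb R^d$ and continuous hitting costs.*

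**Corollary 1.** *As $\lambda\to0$, $R_{\rm rand}(\lambda)=1/\lambda+O(\lambda^{-2/3})$. As $\lambda\to\infty$, $\lambda(R_{\rm rand}(\lambda)-1)\to3\sqrt3/2$.*

**Remark:** The second limit equals the one that He et al. (2026) obtain for convex costs. For large $\lambda$, randomization therefore replaces convexity to first order. Theorem 4 shows that deterministic algorithms cannot do so.

## 4. Deterministic Algorithms

### 4.1 Small Growth Parameter

For $c\in[1,2]$, consider the recursion
$$r_{-1}=0,\qquad r_0=1,\qquad r_{j+1}=\sqrt{\tfrac2c\,r_j(r_j+r_{j-1})-1}.\tag{5}$$
It *survives* if the radicand is never negative. Let $c_\star$ be the supremum of the $c$ for which it survives.

The recursion describes a stopping problem. A learner can follow minimizers that jump between opposite sides of the origin, at radii $r_1,r_2,\dots$. It can also leave for a unit vector orthogonal to all of them. For a nonnegative sequence $r=(r_0,r_1,\dots)$, put
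$$F_k(r)=\sum_{j=1}^k(r_{j-1}+r_j)^2+(1+r_k^2)-c\sum_{j=1}^{k+1}(1+r_j^2).\tag{6}$$
This is the movement cost of leaving after $k$ minimizers, minus $c$ times the squared distances from such a unit vector to the minimizers offered.

**Lemma 1.** *A nonnegative sequence with $r_0=1$ and $F_k(r)\ge0$ for all $k\ge0$ exists if $1\le c<c_\star$, and does not exist if $c_\star<c\le2$. Moreover, $1.394\le c_\star\le1.395$.*

Our algorithm reduces every input to this stopping problem. Let $\lambda\le4^{-6}$, and set
$$\varepsilon=\lambda^{1/6},\qquad \theta=\sqrt{\lambda/2},\qquad \beta=1-\theta,\qquad c=c_\star+\varepsilon.$$

**Choosing a distribution.** A *random path* is a random sequence $U=(U_0,\dots,U_t)$ in $\mathcal X$ with finitely many values and $U_0=x_0$. Define
$$N_t(U)=\sum_{i=1}^t\beta^{t-i}\,\mathbb E\big[g_i(U_i)+\|U_i-U_{i-1}\|^2\big],\qquad M_t=\inf_UN_t(U),$$
$$J_t(U)=N_t(U)-\eta_t\operatorname{sd}(U_t),\qquad \eta_t=\varepsilon\sqrt{\theta M_t},$$
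where $\operatorname{sd}(U_t)^2=\mathbb E\|U_t-\mathbb EU_t\|^2$. Rewarding the standard deviation makes both the mean and the spread of the distribution change slowly.

**Choosing a point.** Define
$$\Phi(\sigma)=\sup\Big\{\inf_{k\ge0}F_k(r):r_0^2=\sigma\Big\},\qquad \Psi(r,\rho)=\rho^2\Phi(r^2/\rho^2),\qquad\Psi(r,0)=r^2.$$

**Algorithm 2.** In round $t$:

1. Choose $U^{(t)}$ with $J_t(U^{(t)})\le\inf J_t+\varepsilon\theta M_t/4$. Let $\mu_t$ be the law of its endpoint.
2. Play a point $x\in\{v_t\}\cup\operatorname{supp}\mu_t$ that minimizes
$$g_t(x)+\|(x-z_t)-(x_{t-1}-z_{t-1})\|^2+\Psi(\|x-z_t\|,\rho_t).\tag{7}$$

If $M_t=0$, then $v_1=\dots=v_t=x_0$, and Step 1 uses the constant path. No sample is ever drawn, so the algorithm is deterministic.

**Theorem 3.** *For every $\lambda>0$, $R_{\rm det}(\lambda)\ge c_\star/\lambda$. For $\lambda\le4^{-6}$, Algorithm 2 is $(c_\star+O(\lambda^{1/6}))/\lambda$-competitive, with an absolute implied constant.*

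### 4.2 Arbitrary Growth Parameter

The *greedy* algorithm studied by Zhang et al. (2026) plays a minimizer of $f_t(x)+\frac\gamma2\|x-x_{t-1}\|^2$. It improves on the naive algorithm even without convexity.

**Theorem 4.** *For every $\lambda>0$,*
$$1+\frac4\lambda-\frac{16}{\lambda(\lambda^2+4)}\le R_{\rm det}(\lambda)\le1+\frac4\lambda-\frac8{\lambda(\lambda+4)^2}.$$
*The lower bound holds on the real line. The upper bound holds for the greedy algorithm with $\gamma=2\lambda/(\lambda+k-1)$, where $k=\lambda+3+3/(\lambda+4)$.*

## 5. Polyhedral Functions

Let $P_{\rm det}(\alpha)$ and $P_{\rm rand}(\alpha)$ be the optimal dimension-free ratios for $\alpha$-polyhedral costs.

**Theorem 5.** *For every $\alpha>0$,*
$$\frac1\alpha\le P_{\rm rand}(\alpha)\le C_\star(\alpha),\qquad P_{\rm det}(\alpha)\ge\frac{1.17}\alpha.$$
*As $\alpha\to0$, $P_{\rm det}(\alpha)\le(c_\star+O(\alpha^{1/6}))/\alpha$ and $\alpha P_{\rm rand}(\alpha)\to1$.*

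**Remark:** The optimality of the naive algorithm for $\alpha\ge1$ thus fails for small $\alpha$, even among dimension-free deterministic guarantees.

## 6. Analysis

All our lower bounds confine the learner to finite sets $S_t\ni v_t$ in $\mathbb R^d$. The next lemma shows that continuous costs can enforce this.

**Lemma 2.** *Let $g_t(x)=\lambda\|x-v_t\|^2+K\operatorname{dist}(x,S_t)^2$. Replacing each $x_t$, $t\ge1$, by a nearest point of $S_t$ multiplies the cost by at most $1+(\lambda+4)/K$. For the polyhedral costs $f_t(x)=\alpha\|x-v_t\|+(\alpha+2)\operatorname{dist}(x,S_t)$, it does not increase the cost.*

The replacement is online, and $K$ can be arbitrarily large. In the lower bounds we therefore assume that the learner plays in $S_t$.

### 6.1 Proof of Theorem 1

We have $B-h=h^2/(C-h)$. This is strictly less than $A_1$ if $q<1$, and strictly less than $A_2$ if $q=1$. Hence $C\lambda+h-B>0$, and the integrand in (4) is bounded below by a coercive quadratic. A minimizing sequence has bounded second moments, so a subsequence converges weakly, together with its means. By lower semicontinuity, $\mu_t$ exists.

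**The comparator.** Put
$$D_t(u)=Cg_t(u)+h\|u-a_{t-1}\|^2-B\|u-a_t\|^2.$$
Differentiate (4) at $\mu_t$ toward the point mass at $u$. Since $a_t-v_t=(1-\kappa)(z_t-v_t)$, optimality gives $D_t(u)\ge\mathbb E_{\mu_t}D_t$ for every $u\in\mathcal X$. Since $1/h=1/B+1/C$, Cauchy–Schwarz gives
$$C\|u_t-u_{t-1}\|^2+B\|u_{t-1}-a_{t-1}\|^2\ge h\|u_t-a_{t-1}\|^2.$$
Sum over $t$ and use $u_0=a_0$. With $\Delta_t=z_t-z_{t-1}$, we obtain
$$C\operatorname{cost}(u)\ge\sum_tD_t(u_t)\ge\sum_t\Big(CG_t-(B-h)\rho_t^2+h\|\Delta_t-\kappa y_{t-1}\|^2-B\kappa^2\|y_t\|^2\Big).\tag{8}$$

**The learner.** The distributions $\mu_t$ do not depend on the random choices. We have $\mathbb Eb_t=q$. The sum $b_{t-1}+b_t$ has mean $2q$ and lies in $\{\lfloor2q\rfloor,\lceil2q\rceil\}$, so $\mathbb Eb_{t-1}b_t=\max(0,2q-1)=qs$. Define
$$\Gamma(\Delta,y,y')=\|\Delta\|^2+2q\langle\Delta,y-y'\rangle+q\|y\|^2+q\|y'\|^2-2qs\langle y,y'\rangle.$$
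Given $\xi$, the decisions are independent, and $x_t$ has mean $z_t+b_ty_t$ and variance $(1-b_t)\rho_t^2$. Hence
$$\mathbb E\operatorname{cost}(x)\le\sum_t\Big((1-q)G_t+2(1-q)\rho_t^2+\Gamma(\Delta_t,y_t,y_{t-1})\Big).\tag{9}$$

**Comparison.** Expanding with $h\kappa=q+(h-1)s$ gives the identity
$$\begin{aligned}h\|\Delta-\kappa y'\|^2-\Gamma(\Delta,y,y')={}&(h-1)\Big\|\Delta-\frac{q}{h-1}y-sy'\Big\|^2-\Big(q+\frac{q^2}{h-1}\Big)\|y\|^2\\&-\big(q+(h-1)s^2-h\kappa^2\big)\|y'\|^2.\end{aligned}\tag{10}$$
The last bracket is nonnegative, because $h\kappa^2\le q^2+(h-1)s^2$ by Cauchy–Schwarz. The two subtracted coefficients and $B\kappa^2$ sum to $A_2$. Subtracting (9) from (8) and using $y_0=0$ therefore yields
$$C\operatorname{cost}(u)-\mathbb E\operatorname{cost}(x)\ge\sum_t\Big((C-1+q)G_t-A_1\rho_t^2-A_2\|y_t\|^2\Big).$$
The right side is nonnegative by (2) and (3). ∎

### 6.2 Proof of Theorem 2

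By Theorem 1, it suffices to prove $R_{\rm rand}(\lambda)\ge C_0$ whenever $1\le C_0<C_\star(\lambda)$.

The adversary will reveal one new block of coordinates in each round. A *profile* describes one block $j$ rounds after it is revealed. It is a pair of sequences $(\bar u_j,\bar v_j)_{j\in\mathbb Z}$ in a Euclidean space such that, for some $n\ge1$,
$$\bar u_j=0\ \ (j\le-n),\qquad\bar v_j=0\ \ (j<0),\qquad\bar u_j=\bar v_j=\bar u_n\ \ (j\ge n).$$
For a profile, put $z_j=\bar u_j\mathbf 1_{j\ge0}$, $y_j=\bar v_j-z_j$, $\Delta_j=z_j-z_{j-1}$, and
$$\rho^2=\sum_{j<0}\|\bar u_j\|^2,\qquad H=\lambda\Big(\rho^2+\sum_j\|y_j\|^2\Big),\qquad\ell^*=H+\sum_j\|\bar u_j-\bar u_{j-1}\|^2.$$
For $b,b'\in\{0,1\}$, define
$$\ell(b,b')=\sum_j\|\Delta_j+b'y_j-by_{j-1}\|^2+(2-b-b')\rho^2+(1-b')H.$$

**Lemma 3.** *If $1\le C_0<C_\star(\lambda)$, some profile satisfies*
$$\ell_{\min}:=\min\Big\{\ell(0,0),\ \ell(1,1),\ \tfrac12\big(\ell(0,1)+\ell(1,0)\big)\Big\}>C_0\,\ell^*.$$

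**The input.** Fix this profile. Take a tree with levels $1-n,\dots,T+n$. Each level $\tau\le0$ has one node, and each node at a level $0\le\tau<T+n$ has $N$ children. Give every node $a$ its own orthogonal copy of the profile space, with isometric inclusion $I_a$. For a root-to-leaf path $\omega$, set
$$u_t(\omega)=\sum_\tau I_{\omega_\tau}\bar u_{t-\tau},\qquad v_t(\omega)=\sum_\tau I_{\omega_\tau}\bar v_{t-\tau}.$$
Draw $\omega$ uniformly. Let $x_0=v_0(\omega)$, which does not depend on $\omega$. In round $t$, use
$$v_t=v_t(\omega),\qquad S_t=\{v_t\}\cup\{u_t(\omega'):\omega'_t=\omega_t\}.$$
The input through round $t$ is determined by the node $\omega_t$.

The comparator $u_t(\omega)$ lies in $S_t$ and pays $\ell^*$ in every round $t\ge2$. Its first round costs a constant independent of $T$, $N$ and $\omega$.

**The learner's cost.** Put $b_t=1$ if $x_t=v_t$. Otherwise put $b_t=0$ and write $x_t=u_t(\omega')$, selecting $\omega'$ through $\omega_t$ by a fixed rule. Call such a round *lucky* if $\omega'_{t+1}=\omega_{t+1}$. Given $\omega_t$ and the learner's random bits, $\omega_{t+1}$ is a uniform child of $\omega_t$. So with probability at least $1-T/N$, no round is lucky.

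On this event,
$$x_t=\sum_{\tau\le t}I_{\omega_\tau}(z_{t-\tau}+b_ty_{t-\tau})+(1-b_t)e_t,$$
where $\|e_t\|=\rho$ and $e_t$ is supported in a subtree that leaves $\omega$ at level $t+1$. These subtrees are disjoint from each other and from $\omega$. Hence round $t$ costs exactly $\ell(b_{t-1},b_t)$.

The numbers of transitions $0\to1$ and $1\to0$ differ by at most one, so the total cost is at least $(T-1)\ell_{\min}$. Averaging over $\omega$, as in Yao (1977), gives a fixed input on which the ratio is at least
$$\frac{(1-T/N)(T-1)\ell_{\min}}{T\ell^*+O(1)}.$$
This exceeds $C_0$ for $N=T^2$ and large $T$. ∎

### 6.3 Proof of Corollary 1

Since $A_1+A_2\ge2$, admissibility implies $C\lambda\ge1$. Conversely, take $q=1/2$, $h=1+\lambda^{-1/3}$ and $C=1/\lambda+2\lambda^{-2/3}$. The left side of (3) is $1+(2+o(1))\lambda^{1/3}$ and the right side is $1+(1+o(1))\lambda^{1/3}$. This triple is admissible for small $\lambda$, which proves the first claim.

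For large $\lambda$, write $C=1+c/\lambda$ and $h=1+a/\lambda$. We may assume $0<a<c\le4$. Dividing (3) by $\lambda$ gives
$$q+\frac c\lambda\ge\frac1{c-a},\qquad q+\frac c\lambda\ge\frac{q^2c}{a(c-a)}.$$
The first inequality keeps $q$ bounded away from zero. Multiplying the two and using $a(c-a)^2\le4c^3/27$ gives $c^2\ge27/4-o(1)$.

Conversely, fix $c>3\sqrt3/2$, $a=c/3$ and $q=1/\sqrt3$. Both $A_1/\lambda$ and $A_2/\lambda$ tend to $3/(2c)<q$, so (3) holds for large $\lambda$. ∎

### 6.4 Proof of Theorem 3

**Lower bound.** Fix $1\le c<c_\star$ and a sequence $r$ from Lemma 1. Work in $\mathbb R^{T+2}$, with $x_0$ a standard basis vector. Call $x_0$, and each basis vector that the learner later plays, *used*. Each time a new basis vector $e$ becomes used, a new phase starts. In the $j$-th round of that phase, set
$$v_t=(-1)^jr_je,\qquad S_t=\{v_t\}\cup\{\text{unused basis vectors}\}.$$

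Some basis vector $u$ is never used. Put $W=\sum_t\|u-v_t\|^2\ge T$. Moving to $u$ and staying there costs $2+\lambda W$.

A completed phase of $k+1$ rounds contributes $\sum_{j=1}^{k+1}(1+r_j^2)$ to $W$. The learner's movement cost in it is $\sum_{j=1}^k(r_{j-1}+r_j)^2+1+r_k^2$. Since $F_k(r)\ge0$, this is at least $c$ times the contribution to $W$. In an unfinished final phase, the term $1+r_k^2$ is replaced by $(r_k+r_{k+1})^2$, which loses at most $1$. The ratio is thus at least $(cW-1)/(2+\lambda W)$. Let $T\to\infty$ and then $c\uparrow c_\star$.

**Upper bound.** We use one lemma for each step of Algorithm 2. Put $\delta_t^2=\|z_t-z_{t-1}\|^2+(\rho_t-\rho_{t-1})^2$.

**Lemma 4.** *For every comparator $u$,*
$$\sum_tG_t+\frac{\varepsilon\theta}{16}\sum_t\delta_t^2\le(1+10\varepsilon)\operatorname{cost}(u).$$

**Lemma 5.** *The function $\Phi$ is concave and $\Phi(1)\le0$. For all $r,r',\rho,\rho'\ge0$,*
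$$|\Psi(r,\rho)-\Psi(r,\rho')|\le5|\rho^2-\rho'^2|,$$
$$\min\big\{r^2+\rho^2,\ (r+r')^2+\Psi(r',\rho)\big\}\le\Psi(r,\rho)+c(\rho^2+r'^2).$$

Let $w_t=x_t-z_t$. By Jensen's inequality and $\Phi(1)\le0$, the $\mu_t$-average of (7) is at most $G_t+\|w_{t-1}\|^2+\rho_t^2$. The value of (7) at $v_t$ is at most $(\|w_{t-1}\|+\|y_t\|)^2+\Psi(\|y_t\|,\rho_t)$. The chosen point does at least as well as both, so Lemma 5 and (2) give
$$g_t(x_t)+\|w_t-w_{t-1}\|^2+\Psi(\|w_t\|,\rho_t)\le\Big(1+\frac c\lambda\Big)G_t+\Psi(\|w_{t-1}\|,\rho_{t-1})+5|\rho_t^2-\rho_{t-1}^2|.$$
The initial potential is zero, and the final one is at least $-5\rho_T^2$. Summing,
$$\sum_t\big(g_t(x_t)+\|w_t-w_{t-1}\|^2\big)\le\Big(1+\frac c\lambda\Big)\sum_tG_t+10\sum_t|\rho_t^2-\rho_{t-1}^2|.\tag{11}$$

Since $1/(\varepsilon\theta)=\sqrt2\,\varepsilon^2/\lambda$, Lemma 4 and (2) give
$$\sum_t\delta_t^2=O(\varepsilon^2/\lambda)\operatorname{cost}(u),\qquad\sum_t\rho_t^2=O(1/\lambda)\operatorname{cost}(u).$$
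By Cauchy–Schwarz, the last sum in (11) is $O(\varepsilon/\lambda)\operatorname{cost}(u)$. So (11) is at most $(c_\star+O(\varepsilon))\operatorname{cost}(u)/\lambda$.

Finally, $x_t-x_{t-1}=(w_t-w_{t-1})+(z_t-z_{t-1})$. Minkowski's inequality gives
$$\sqrt{\operatorname{cost}(x)}\le\Big(\sqrt{c_\star+O(\varepsilon)}+O(\varepsilon)\Big)\sqrt{\operatorname{cost}(u)/\lambda}.\qquad∎$$

### 6.5 Proof of Theorem 4

**Lower bound.** Put $m=\lambda/2$. Suppose $u_{t-1}=x_{t-1}+\sigma$ with $\sigma=\pm1$, and offer
$$v_t=x_{t-1}+(m+1)\sigma,\qquad S_t=\{v_t,\ v_t-\sigma\}.$$
The comparator takes the point that the learner does not take, which restores $|u_t-x_t|=1$.

If the learner takes $v_t$, it pays $(m+1)^2$ and the comparator pays $(m-1)^2+\lambda=m^2+1$. Otherwise they pay $m^2+\lambda$ and $m^2$. Both ratios are at least
$$1+\frac{4\lambda}{\lambda^2+4}=1+\frac4\lambda-\frac{16}{\lambda(\lambda^2+4)}.$$
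In round 1, use $\sigma=1$ although $u_0=x_0$. This changes the comparator's cost by a constant, which is negligible as $T\to\infty$.

**Upper bound.** Translate so that $v_t=0$, and write $x=x_{t-1}$, $a=x_t$, $b=u_t$. Compare the greedy objective at $a$ with its values at $b$ and $0$, with weights $1/k$ and $1-1/k$. Multiplying by $2/\gamma=1+(k-1)/\lambda$ and using quadratic growth at $a$ gives
$$g_t(a)+(k-1)\|a\|^2+2\|a-x\|^2\le\frac{\lambda+k-1}{k\lambda}g_t(b)+\frac2k\|b-x\|^2+\frac{2(k-1)}k\|x\|^2.$$
Expanding $\frac k2\|a+b-2x/k\|^2\ge0$ gives
$$\frac{2(k-1)}k\|x\|^2+\frac k2\|a-b\|^2\le(k-1)(\|a\|^2+\|b\|^2)+\|a-x\|^2+\|b-x\|^2.$$
Add the two inequalities and use $\|b\|^2\le g_t(b)/\lambda$:
$$g_t(a)+\|a-x\|^2+\frac k2\|a-b\|^2\le C_1g_t(b)+\frac{k+2}k\|b-x\|^2,\qquad C_1=\frac{\lambda+k^2-1}{k\lambda}.$$
Let $C_2=k(k+2)/(k^2-2k-4)$, which is positive because $k\ge15/4$. Since $k/(k+2)=2/k+1/C_2$, Cauchy–Schwarz gives
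$$\frac{k+2}k\|b-x\|^2\le\frac k2\|x_{t-1}-u_{t-1}\|^2+C_2\|u_t-u_{t-1}\|^2.$$
The potential $\frac k2\|x_t-u_t\|^2$ telescopes, so the ratio is at most $\max(C_1,C_2)$.

Write $\nu=\lambda+4$. Then $k=\nu-1+3/\nu\le\nu-1/4$, so $\nu^2+6\nu-9\ge8k$. Therefore
$$1+\frac4\lambda-C_1=\frac{\nu^2+6\nu-9}{k\lambda\nu^2}\ge\frac8{\lambda\nu^2},$$
$$C_2=1+\frac4{k-3-1/(k+1)}\le1+\frac4{\lambda+2/\nu}\le1+\frac4\lambda-\frac8{\lambda\nu^2}.\qquad∎$$

### 6.6 Proof of Theorem 5

**Upper bounds.** Schoenberg (1937) proved that there is a map $\varphi$ from $\mathbb R^d$ into a Hilbert space with $\|\varphi(x)-\varphi(x')\|^2=\|x-x'\|$ for all $x,x'$. Put $g_t(\varphi(x))=f_t(x)-f_t(v_t)$. A polyhedral instance then becomes an instance of (1) on $\varphi(\mathcal X)$, with $\lambda=\alpha$.

The analyses of Algorithms 1 and 2 use only inner products and the compactness of the domain's intersections with closed balls. They therefore apply to $\varphi(\mathcal X)$, which proves both upper bounds.

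**Randomized lower bound.** Take an $N$-ary tree of depth $T+1$, with one basis vector per node, and start at the root. Draw a uniform root-to-leaf path $\omega$. Let $v_t$ be the vector of $\omega_t$, and let $S_t$ consist of $v_t$ and the vectors of all leaves below $\omega_t$.

With probability at least $1-T/N$, no decision $x_t$ belongs to $S_{t+1}$, so the learner pays at least $\sqrt2\,T$. Staying at the leaf of $\omega$ costs $\sqrt2(1+\alpha T)$. Taking $N=T^2\to\infty$ gives $P_{\rm rand}(\alpha)\ge1/\alpha$. Corollary 1 then gives the stated limit.

**Deterministic lower bound.** Use the adversary of Section 6.4 with unsquared distances. The same accounting gives the bound $c/\alpha$, provided that for all $k\ge0$,
$$\sum_{j=1}^k(r_{j-1}+r_j)+\sqrt{1+r_k^2}\ge c\sum_{j=1}^{k+1}\sqrt{1+r_j^2}.$$
Take $c=1.17$, $r_0=1$, $r_1=0.675$, and $r_j=0.75$ for $j\ge2$. For $k=0,1,2$, the left sides are at least $1.414$, $2.881$, $4.35$, and the right sides are at most $1.412$, $2.875$, $4.337$. Each further step adds $1.5$ on the left and $1.4625$ on the right. ∎

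## 7. Conclusion and Future Work

As the growth parameter tends to zero, the naive guarantee for quadratic growth can be improved by exactly a factor of $4$ with randomization, and $4/c_\star\approx2.87$ without it. The randomized ratio is now known for every $\lambda$. Two questions are not settled here.

1. We determine the deterministic ratio only asymptotically, as $\lambda\to0$ and as $\lambda\to\infty$. Its exact value at a fixed $\lambda$ remains open.
2. For polyhedral costs, the deterministic coefficient lies between $1.17$ and $c_\star$. The embedding in Section 6.6 discards some Euclidean structure, so the upper bound may not be tight.

## Appendix A. Proof of Lemma 1

With $r_{-1}=0$, $r_0=1$ and $F_{-1}=0$, we have
$$F_k-F_{k-1}=2r_k(r_k+r_{k-1})-c(1+r_{k+1}^2).$$
If (5) survives, its sequence therefore has $F_k=0$ for all $k$. Conversely, $F_k\ge0$ is equivalent to
$$c(1+r_{k+1}^2)\le2+\sum_{j=1}^k\big((2-c)r_j^2+2r_jr_{j-1}-c\big).$$
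The right side is nondecreasing in $r_1,\dots,r_k$, and (5) attains equality. By induction, if some sequence satisfies all these inequalities, then (5) survives and dominates it. Each $F_k$ decreases with $c$, which proves the first claim.

For the numerical bounds, let $\sigma=c/(4-c)$, so that $4\sigma/c-1=\sigma$. If two consecutive values of $r_j^2$ are at least $\sigma$, so are all later ones. If two consecutive values are at most $\sigma-\zeta$ with $\zeta>0$, the next two radicands are at most $\sigma-2\zeta$, and the recursion eventually fails. Direct computation gives the following rounded values.

| $c$ | $\sigma$ | $r_1^2$ | $r_2^2$ | $r_3^2$ | $r_4^2$ | $r_5^2$ |
|---|---|---|---|---|---|---|
| 1.394 | 0.5349 | 0.4347 | 0.5697 | 0.5313 | 0.5515 | 0.5679 |
| 1.395 | 0.5355 | 0.4337 | 0.5659 | 0.5217 | 0.5269 | |

The recursion survives in the first row and fails in the second. ∎

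## Appendix B. Proof of Lemma 2

Let $\hat x$ be the rounded sequence. Put $D^2=\sum_t\|x_t-\hat x_t\|^2$, and let $A$ be the norm of the vector
$$\big(\sqrt\lambda(x_t-v_t),\ x_t-x_{t-1}\big)_{t\le T}.$$
Then $\operatorname{cost}(x)=A^2+KD^2$. Rounding changes this vector by at most $\sqrt{\lambda+4}\,D$ in norm. Hence
$$\operatorname{cost}(\hat x)\le\big(A+\sqrt{\lambda+4}\,D\big)^2\le\Big(1+\frac{\lambda+4}K\Big)(A^2+KD^2).$$

In the polyhedral case, rounding removes the penalty $(\alpha+2)\sum_t\|x_t-\hat x_t\|$. By the triangle inequality, it increases the other terms by at most that amount. ∎

## Appendix C. Proof of Lemma 3

**Separation.** For each profile, subtract $C_0\ell^*$ from each of the three numbers in the lemma. The resulting vectors form a convex cone in $\mathbb R^3$, because profiles can be scaled and combined by orthogonal direct sums.

Suppose the cone misses the open positive orthant. By separation, some convex combination of the three numbers is at most $C_0\ell^*$ for every profile. Equivalently, there is an exchangeable random pair $(b,b')$ with $\mathbb E\ell(b,b')\le C_0\ell^*$ for every profile.

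Put $q=\mathbb Eb$. In this appendix, define $s$ by $qs=\mathbb Ebb'$, with $s=0$ if $q=0$. Since $\mathbb Ebb'\ge2q-1$, this $s$ is at least the value used in Definition 1. As $A_2$ increases with $s$, it suffices to verify (3) with the present $s$ for some $C<C_\star(\lambda)$. That will be a contradiction.

For $C\ge C_0$, put $L=(C-1+q)\lambda$ and $a=L-2(1-q)$. Every scalar profile satisfies $Q:=C\ell^*-\mathbb E\ell(b,b')\ge0$, where
$$Q=\underbrace{a\sum_{j<0}\bar u_j^2+C\sum_{j\le0}(\bar u_j-\bar u_{j-1})^2}_{Q^-}+C\sum_{j\ge1}\Delta_j^2+L\sum_{j\ge0}y_j^2-\sum_{j\ge0}\Gamma(\Delta_j,y_j,y_{j-1}).$$
The free variables are $\bar u_j$ for $j<0$ and $(\Delta_j,y_j)$ for $j\ge0$, with $\bar u_0=\Delta_0$ and $y_{-1}=0$. By truncation, $Q\ge0$ also holds when these variables decay geometrically.

**The first constraint.** Take $y\equiv0$, $\Delta_0=1$, and $\Delta_j=0$ for $j\ge1$. Then $Q=Q^--1$. If $a\le0$, a long linear ramp from $0$ to $\bar u_0=1$ would make $Q^-<1$. So $a>0$.

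Let $h_1\in(0,C)$ solve $h_1^2/(C-h_1)=a$, and put $\vartheta=1-h_1/C$. For any $\Delta_0$, the choice $\bar u_j=\vartheta^{-j}\Delta_0$ for $j\le0$ gives
$$Q^-=\frac{a\vartheta^2+C(1-\vartheta)^2}{1-\vartheta^2}\Delta_0^2=h_1\Delta_0^2.\tag{12}$$
Thus $h_1\ge1$ when $C=C_0$. Now fix $C\in(C_0,C_\star(\lambda))$. Since $h_1$ increases strictly with $C$, we have $h_1>1$. Every $h\in(1,h_1]$ satisfies $A_1\le L$. If $q=0$, then $A_2=0$ and we are done.

**The second constraint.** Suppose $q>0$, and define
$$\delta(h)=\frac{h-1}q\Big(s+\frac{q+(h-1)s}{C-h}\Big).$$
This function is continuous and vanishes at $h=1$. Take $h=h_1$ if $\delta(h_1)<1$. Otherwise take $h\in(1,h_1]$ with $\delta(h)=1$. Define $B$ and $\kappa$ from these parameters as in Section 3.1. For $j\ge0$, set
$$y_j=(-\delta(h))^j,\qquad\Delta_j=\frac q{h-1}y_j+sy_{j-1}.$$
The first square on the right of (10) then vanishes. For $j\ge1$, we also have $\Delta_j=-h\kappa y_{j-1}/(C-h)$, which gives
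$$C\Delta_j^2=h(\Delta_j-\kappa y_{j-1})^2-B\kappa^2y_{j-1}^2.\tag{13}$$

If $\delta(h)<1$, substituting (12), (13) and (10) gives $Q=(L-A_2)\sum_jy_j^2$. If $\delta(h)=1$, keep only the terms with $0\le j<n$. Then (13) and (10) give $Q=(L-A_2)n+O(1)$.

In both cases $Q\ge0$ forces $A_2\le L$. So (3) holds, contradicting $C<C_\star(\lambda)$. ∎

## Appendix D. Proof of Lemma 4

**Preliminary bounds.** Every random path satisfies
$$\theta\operatorname{sd}(U_t)^2\le N_t(U).\tag{14}$$
To see this, put $m^2=\mathbb E\|U_t-U_{t-1}\|^2$, so that $\operatorname{sd}(U_t)\le\operatorname{sd}(U_{t-1})+m$. Induction, quadratic growth and Cauchy–Schwarz give
$$N_t(U)\ge\beta\theta\operatorname{sd}(U_{t-1})^2+m^2+\lambda\operatorname{sd}(U_t)^2\ge\Big(\frac{\beta\theta}{1+\beta\theta}+2\theta^2\Big)\operatorname{sd}(U_t)^2.$$
The bracket is at least $\theta$, which proves (14).

Let $\Theta_t=\inf J_t$ and $e_t=\varepsilon\theta M_t/4$, with $M_0=\Theta_0=0$. By (14), $J_t\ge(1-\varepsilon)N_t$. Since $\varepsilon\le1/4$, it follows that
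$$0\le\Theta_t\le M_t,\qquad N_t(U^{(t)})\le2M_t.$$
Also $M_t\ge\beta M_{t-1}$.

Put $R_t=2\sqrt{M_t/\theta}$ and $E_t=M_t-\beta M_{t-1}+\theta M_t$. Then
$$0\le(\eta_t-\beta\eta_{t-1})R_t=2\varepsilon\big(M_t-\beta\sqrt{M_tM_{t-1}}\big)\le2\varepsilon(M_t-\beta^2M_{t-1})\le2\varepsilon E_t.\tag{15}$$

**One round.** We claim that
$$G_t+\frac{\varepsilon\theta}{16}\delta_t^2\le\Theta_t-\beta\Theta_{t-1}+5\varepsilon E_t.\tag{16}$$
All terms vanish if $M_t=0$, so assume $M_t>0$.

Let $U^-$ be $U^{(t)}$ without its last step. Let $z^-$ and $\rho^-$ be the mean and standard deviation of its endpoint, and let $m^2$ be the mean squared length of the removed step. Then
$$\|z_t-z^-\|^2+(\rho_t-\rho^-)^2\le m^2.$$
With $D^2=\|z^--z_{t-1}\|^2+(\rho^--\rho_{t-1})^2$, this gives $\delta_t^2\le2m^2+2D^2$.

Let $Z$ be the equal mixture of $U^-$ and $U^{(t-1)}$, and let $\rho_Z$ be the standard deviation of its endpoint. All three paths have $N_{t-1}\le2M_t/\beta\le4M_t$. By (14), each of $\rho^-,\rho_{t-1},\rho_Z$ is at most $R_t$. The variance of the mixture satisfies $4\rho_Z^2=(\rho^-+\rho_{t-1})^2+D^2$, so
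$$2\rho_Z-\rho_{t-1}\ge\rho^-+\frac{D^2}{4R_t}.\tag{17}$$

The functional $N_{t-1}$ is linear under mixtures. From $J_{t-1}(Z)\ge\Theta_{t-1}$ and $J_{t-1}(U^{(t-1)})\le\Theta_{t-1}+e_{t-1}$, we get
$$N_{t-1}(U^-)\ge\Theta_{t-1}-e_{t-1}+\eta_{t-1}(2\rho_Z-\rho_{t-1}).$$
Multiply by $\beta$. Using (15), (17), $\beta e_{t-1}\le e_t$ and $\eta_t/(4R_t)=\varepsilon\theta/8$, we obtain
$$\beta N_{t-1}(U^-)\ge\beta\Theta_{t-1}-e_t+\eta_t\rho^-+\frac{\varepsilon\theta}8D^2-4\varepsilon E_t.$$

On the other hand, the choice of $U^{(t)}$ gives
$$\Theta_t+e_t\ge\beta N_{t-1}(U^-)+G_t+m^2-\eta_t\rho_t.$$
Moreover, $\eta_t(\rho_t-\rho^-)\le\eta_tm\le\frac12m^2+\frac12\varepsilon^2\theta M_t$. Combining these,
$$G_t+\frac{m^2}2+\frac{\varepsilon\theta}8D^2\le\Theta_t-\beta\Theta_{t-1}+4\varepsilon E_t+\varepsilon\theta M_t.$$
This implies (16), because $\theta M_t\le E_t$.

**Summation.** For any sequence with $X_0=0$,
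$$\sum_{t=1}^T(X_t-\beta X_{t-1})=X_T+\theta\sum_{t<T}X_t.$$
The right side increases with each $X_t$, and equals $\operatorname{cost}(u)$ when $X_t=N_t(u)$. Since $\Theta_t\le M_t\le N_t(u)$, we have
$$\sum_t(\Theta_t-\beta\Theta_{t-1})\le\operatorname{cost}(u),\qquad\sum_tE_t\le2\operatorname{cost}(u).$$
Summing (16) completes the proof. ∎

## Appendix E. Proof of Lemma 5

In the variables $\sigma_j=r_j^2$, each $F_k$ is an affine function plus terms $2\sqrt{\sigma_{j-1}\sigma_j}$, so it is jointly concave. Taking the infimum over $k$ and then the supremum over $\sigma_1,\sigma_2,\dots$ preserves concavity. Thus $\Phi$ is concave. Since $c_\star<c\le2$, Lemma 1 gives $\Phi(1)\le0$.

The term $F_0$ shows that $\Phi(\sigma)\le\sigma$. The choice $r_j=1$ for all $j\ge1$ shows that $\Phi(\sigma)\ge\sigma-5$. For fixed $r$, consider the function $w\mapsto\Psi(r,\sqrt w)-r^2$ on $[0,\infty)$. It is concave, because the perspective of a concave function is concave. It vanishes at $0$ and lies between $-5w$ and $0$. All its slopes therefore lie in $[-5,0]$, which proves the first inequality.

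Separating the term $k=0$ in (6) gives
$$\inf_kF_k(r,r',r_2,\dots)=\min\Big\{1+r^2,\ (r+r')^2+\inf_kF_k(r',r_2,\dots)\Big\}-c(1+r'^2).$$
Taking the supremum over $r_2,r_3,\dots$ proves the second inequality for $\rho=1$. Scaling gives it for every $\rho>0$. For $\rho=0$ it holds because $\Psi(r,0)=r^2$. ∎
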